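# Truly Distortion-free Watermarks Cost $N^{1-s^*}$ Key Lookups, and No Detector Does Better

Claude

*Autonomous unpublished manuscript*

## Abstract

A distortion-free watermark preserves the distribution of one response, but key collisions correlate different responses. Giving each of $N$ responses its own key removes the correlation and leaves the detector $N$ keys to try. We determine how much of this search is necessary when the text is edited before detection. For every memoryless language model and memoryless attack, and texts of length $\omega(\log N)\le n\le N^{o(1)}$, the optimal number of lookups into an ideal keyed hash is $N^{1-s^*+o(1)}$. Here $s^*$ is the strong data processing constant of the attack. The lower bound covers fully adaptive detectors and generators with unlimited memory and computation. It rests on an entropy inequality for decision trees in which adaptivity costs only logarithmic factors. We attain the bound with the address-watermark. With a history list, its responses have exactly the original joint distribution. Without memory, $N$ responses are within total variation $2/N$ of that distribution, although keys still collide. A model-agnostic version applies to arbitrary language models. When a fraction $\epsilon$ of the tokens is replaced at random, its exponent approaches the optimal value $\epsilon$ for high-entropy models.

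## 1 Introduction

A language model (LM) watermark correlates generated text with a secret key. Distortion-free watermarks do this without changing the distribution of a single response [1, 10, 21, 22]. A provider, however, serves many responses under one secret.

Wu et al. [27] call a watermark *strongly distortion-free* if it preserves the joint distribution of any number of responses. They prove that a sampling rule which reuses a key can have this property only if it embeds no signal. They also argue that adding secret keys is impractical, because the detector must try all of them. They leave open whether a better key sampler escapes this dilemma.

If the text arrives unchanged, the text itself can name its key, as in [10]. If the text is edited, that name is damaged and the detector must search. The question is therefore quantitative: *how much key search is needed to detect edited text while $N$ responses remain jointly undistorted?*

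A full answer must cover adaptive detectors, which use the secret bits already read to decide where to look next. Hash chains, secret filters and searches through a tree of keys are all adaptive. The standard way to handle adaptivity, presampling [11], loses a factor equal to the number of lookups. That is the very quantity we want to determine.

Our contributions are the following.

- **A tight lower bound for all detectors.** Every hash-based watermark needs $N^{1-s^*-o(1)}$ lookups on texts of length $N^{o(1)}$, even if a small constant distribution bias is allowed (Theorems 4.1 and 4.2).
- **A matching key sampler.** For every small $\eta>0$, the address-watermark uses $O(\log N)$ tokens and is detected in time $O(N^{1-s^*+7\eta})$. It is strongly distortion-free with a history list, and has bias at most $2/N$ without one (Theorems 5.1 and 5.2).
- **Sublinear key search for general LMs.** A model-agnostic version has an exponent below $1$ whenever the token distributions are, on average, bounded away from deterministic (Corollary 5.3).

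## 2 Related Work

**Distortion-free watermarks over many generations.** Kuditipudi et al. [22] use a long key sequence and note that detection cost grows with the number of queries served. Hu et al. [21] and SynthID-Text [12] skip contexts that were already used, and we borrow their history list. Recent proposals give each context a single owner [19] or use nonces [7]. SimKey [25] derives keys by locality-sensitive hashing.

**Pseudorandom codes.** Christ and Gunn [9] obtain robust, computationally undetectable watermarks from structured hardness assumptions. Garg, Gunn and Wang [17] and Döttling, Müller and Rajasree [14] show that random oracles do not suffice for this. Wang et al. [26] prove related separations for edits.

The closest lower bound to ours is [17]. It treats stateless binary codes with noise correlation $\rho$, where both parties make at most $q$ queries. Read quantitatively, its Lemma 3 needs about $q^{1+4(1+\rho^2)/(1-\rho^2)}$ samples. We show that the true threshold for short texts is $q^{1/(1-\rho^2)+o(1)}$. From [17] we take the use of hypercontractivity and the idea of recording the detector's queries on random inputs.

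**Common randomness and near neighbors.** The factor $1-s^*$ is known as the communication cost of agreeing on random bits [2, 4, 20]. The exponent $1-\rho^2$ appears in near-neighbor search with near-linear space, where matching lower bounds are known for restricted models [5]. Our address uses the likelihood encoder and soft covering [24]. Our tag hides parity checks at secret positions, in the spirit of [9].

**Entropy inequalities for queries.** For non-adaptive queries, the role of our Lemma 4.3 is played by Shearer's inequality [13, 18]. Concentration bounds for shallow decision forests appear in [6, 8]. Our proof combines random-order revealing, as in [16], with the level-one argument of Schramm and Steif [23]. We add a discounting step, which lets us assume only a moment bound under the uniform distribution.

## 3 Preliminary

**Notations.** Logarithms are natural. The vocabulary $V$ is finite, responses have $n$ tokens, and $N$ is the number of generations. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy.

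**Watermarking problem definition.** We model the keyed hash function as a secret table $K=(K_i)_{i\in\mathbb N}$ of independent uniform signs. A *lookup* reads one entry.

The *generator* may use the whole table, the LM, private coins and a memory of earlier generations. It is *stateless* if it has no such memory. The *detector* receives only a text, makes at most $q$ adaptive lookups, and accepts or rejects.

The false positive rate (FPR) is the largest acceptance probability of a text fixed independently of $K$. The true positive rate (TPR) is the acceptance probability of an attacked response, averaged over the $N$ generations. The attack uses independent randomness.

**Definition 3.1 (Bias).** The *bias over $N$ generations* is the total variation distance between $N$ watermarked responses, averaged over $K$, and $N$ responses of the original LM. We take the worst case over prompts, which may depend on earlier responses. A watermark is *strongly distortion-free* if its bias is zero for every number of generations.

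**Attacks.** A memoryless LM draws tokens independently from a distribution $P$. A memoryless attack passes each token through a channel $W$. The basic example is *random replacement at rate $\epsilon$*: with probability $\epsilon$, a token is replaced by an independent draw from a fixed distribution.

**Definition 3.2 (Strong data processing constant).** For $X\sim P$ and $Y\sim W(\cdot\mid X)$, let
$$s^*=s^*(P,W)=\sup \frac{I(C;Y)}{I(C;X)}.$$
The supremum is over finite-valued $C$ such that $C-X-Y$ is a Markov chain and $I(C;X)>0$.

We use the following published result.

**Fact 3.3 ([3, 4]).** For $k>1$, let $r(k)\in[1,k]$ be the least $r\ge1$ such that
$$\big\|\mathbb E[f(Y)\mid X]\big\|_k\le\|f(Y)\|_r\qquad\text{for all }f.\tag{1}$$
Then (1) also holds with $r=r(k)$ for any number of independent copies of $(X,Y)$, and $r(k)/k\to s^*$ as $k\to\infty$. For uniform bits with correlation $\rho$, we have $r(k)=1+\rho^2(k-1)$ and $s^*=\rho^2$.

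## 4 The Price of Escaping Key Collisions

Fix a memoryless LM and a memoryless attack with $s^*>0$. Let $q^*(N,n)$ be the least number of lookups among watermarks with bias at most $0.1$ over $N$ generations, FPR at most $0.1$ and TPR at least $0.9$. All proofs are in Appendix B.

**Theorem 4.1 (Optimal key search).** If $n/\log N\to\infty$ and $n=N^{o(1)}$, then
$$q^*(N,n)=N^{1-s^*+o(1)}.$$
The same formula holds if the watermark must be strongly distortion-free. It also holds if, instead, the generator must be stateless with bias at most $2/N$.

For example, suppose that 5% of the bits of a uniform binary text are flipped. The optimal cost is then $N^{0.19+o(1)}$.

### 4.1 A Lower Bound for Every Detector

The lower bound needs only inequality (1) for the whole text.

**Theorem 4.2.** For every integer $k\ge2$ and every $\gamma\in(0,1)$, there are $c>0$ and $N_0$ with the following property. Let $X$ be an unwatermarked response to a fixed prompt, and let $Y$ be its attacked version, both finite-valued. Suppose that $(X,Y)$ satisfies (1) with some $r\in[1,k]$, and that $H(X)\le h$ with $h\ge1$. If a watermark over $N\ge N_0$ generations has $\mathrm{TPR}-\mathrm{FPR}-\mathrm{bias}\ge\gamma$, then
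$$q\ \ge\ c\,\frac{N^{1-r/k}}{(h\log^3N)^{r}}.$$

The proof separates popular table entries from the rest. Popular entries are few, so $N$ independent responses cannot all be correlated with them. By (1), a detector that sees only the attacked text rarely reaches any particular unpopular entry. It remains to show that many such rare lookups cannot be combined adaptively into a signal.

### 4.2 Adaptivity Costs Only Logarithmic Factors

**Lemma 4.3.** Let $\mu$ be the uniform distribution on a finite cube $\{\pm1\}^{\mathcal I}$. Consider a randomized decision tree of depth at most $q$, and let $\delta_i(K)$ be the probability that it reads entry $i$ on input $K$. Suppose that $\mathbb E_\mu\sum_i\delta_i(K)^k\le\Lambda$ for an integer $k\ge2$. Then for every distribution $\nu$ on the cube and all $B,T\ge1$,
$$\Pr_\nu[\text{accept}]-\Pr_\mu[\text{accept}]\le qe^{-T}+\frac1B+3BT\,D(\nu\|\mu)^{1-1/k}\big(eT(\Lambda+qe^{-B})\big)^{1/k}.$$

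The hypothesis concerns only $\mu$. Under $\nu$, an adaptive tree may be steered toward entries that it would otherwise rarely read. The proof discounts each run by the information spent on the entries it reads, and shows that discounted runs cannot be steered in this way.

## 5 Attaining the Bound via Address-Watermark

The address-watermark first samples a sequence of *key symbols* $U_t$ and then couples token $t$ to $U_t$. The first part of the sequence is truly random and is quantized to one of about $N^{1+\eta}$ addresses. The second part is a tag, drawn using the table record at that address. The attacked text retains a fraction of about $s^*$ of the information in the address, and the detector searches over the rest. Appendix A gives both algorithms.

**Design distribution.** Fix a distribution $P$ on a finite alphabet $\Sigma$ and a channel $W$ on $\Sigma$ with $s^*=s^*(P,W)>0$. Fix $0<\eta\le s^*/4$ with $1/\eta$ an integer. Choose a chain $C-U-Y$ with $U\sim P$ and $Y\sim W(\cdot\mid U)$ such that:

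- $C$ is uniform on a set of *letters* $\mathbb F_2^j$;
- $P(u\mid c)>0$ whenever $P(u)>0$;
- $I_1=I(C;U)$ and $I_2=I(C;Y)$ satisfy $I_2/I_1\ge s^*-\eta$.

Such a chain exists. Start from a nearly optimal $C$ in Definition 3.2 and take $j$ large. Give the law $P(\cdot\mid c)$ to $\lfloor2^j\Pr[C=c]\rfloor$ letters, and give the leftover letters the law that restores the marginal $P$. Then mix every conditional law with a little of $P$. Both informations change by an arbitrarily small amount.

The score is $g(c,y)=\log\big(\Pr[Y=y\mid C=c]/\Pr[Y=y]\big)$, with $g=0$ when $\Pr[Y=y]=0$. It is bounded, and
$$\mathbb E\,g(C,Y)=I_2,\qquad \mathbb E\,e^{g(C,y)}=1\ \text{ for every fixed }y.\tag{2}$$

**Address.** Put
$$b=1+1/\eta,\qquad J=\lceil N^\eta\rceil,\qquad M=J^b,\qquad n_1=\lfloor(1-\eta)\log J/I_1\rfloor.$$
The first $bn_1$ positions form $b$ blocks. For each block, the table holds a codebook of $J$ uniform words of $n_1$ letters. An address is one of the $M=\Theta(N^{1+\eta})$ choices of one index per block.

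**Tag.** The next positions form $\ell=\lceil8\log N/I_2\rceil$ slots of width $w$. For each address, the table holds a *record* $(\pi_i,z_i)_{i\le\ell}$. Here $\pi_i$ is a uniform position in slot $i$, and $z_i$ is a uniform letter.

Let $\kappa=\lfloor\eta\log_2N/j\rfloor$. Fix vectors $\xi_1,\dots,\xi_\ell\in\mathbb F_2^\kappa$, any $d=\lfloor c_0\log N\rfloor$ of which are linearly independent. A greedy choice works when $(e\ell/d)^d<2^\kappa$, which holds for a small constant $c_0>0$ and large $N$. A *seed* is a linear map $\Gamma:\mathbb F_2^\kappa\to\mathbb F_2^j$, so there are at most $N^\eta$ seeds.

Since $\ell$ and $d$ are both $\Theta(\log N)$, we can take $w$ to be a constant power of two with
$$2^{\ell(1+2j/\eta)}\,w^{-d}\le N^{-4}.\tag{3}$$
The watermark occupies $n_0=bn_1+\ell w=O(\log N)$ tokens.

**Sampling rule.** Position $t$ has a labeling $\phi_t:V\to\Sigma$. Given the LM distribution $p_t$, form the maximal coupling of $P$ and $p_t\circ\phi_t^{-1}$, with independent residuals. Draw its second coordinate conditionally on the first being $U_t$. Then draw the token from $p_t$ conditioned on having that label. If $U_t\sim P$ is independent of $\phi_t$ and the past, the token has law $p_t$. This is a distortion-free PDA-rule in the sense of [27].

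We use two choices of labeling.

- **Matched.** Here $\Sigma=V$ and $\phi_t$ is the identity.
- **Model-agnostic.** Here $|\Sigma|=\sigma\ge2$ is a power of two, $P$ is uniform, and the $\phi_t$ are independent uniform maps stored in the table. For parameters $\epsilon$ and $\tau$, put $\rho=(1-\epsilon)(1-\tau\sqrt{\sigma/2})$ and assume $\rho>0$. The design channel $W_\rho$ keeps a symbol with probability $\rho$ and otherwise outputs a uniform symbol.

**Theorem 5.1 (Bias, soundness and cost).** For large $N$, $n\ge n_0$, either labeling and every LM:

1. With a history list, the address-watermark is strongly distortion-free.
2. Without a history list, it is stateless and has bias at most $2/N$ over $N$ generations.
3. Its FPR is at most $1/N$.
4. Detection takes $O(N^{1-s^*+7\eta})$ lookups and arithmetic operations.

By the Jensen argument of [27], a detectable stateless watermark cannot have zero bias. Part 2 shows that the bias can nevertheless be tiny, with a key volume far below the birthday bound $N^2$.

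Call a response *$\tau$-regular* if the average of $\|p_t\|_2=(\sum_vp_t(v)^2)^{1/2}$ is at most $\tau$ on each address block and on the tag region.

**Theorem 5.2 (Detection).** There is $c>0$ such that the following holds for large $N$ and each of the first $N$ generations, with or without a history list.

1. With the matched labeling, the memoryless LM $P$ and the attack $W$, the response is missed with probability at most $N^{-c}$.
2. With the model-agnostic labeling, any LM and random replacement at rate $\epsilon$, the probability that the response is $\tau$-regular and missed is at most $N^{-c}$.

In the second case, no constant depends on the LM or on $V$.

**Corollary 5.3.** Consider random replacement at rate $\epsilon\in(0,1)$, and let $\zeta>0$.

1. For every $\tau<1$, model-agnostic detection of $\tau$-regular responses is possible with $O(N^{1-(1-\epsilon)^2(1-\tau)^2+\zeta})$ lookups.
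2. For sufficiently small $\tau>0$, it is possible with $O(N^{\epsilon+\zeta})$ lookups.
3. For every non-deterministic memoryless LM and $n=N^{o(1)}$, we have $q^*(N,n)\ge N^{\epsilon-o(1)}$.

## 6 Conclusion

**Discussion and Limitations.** The results are asymptotic. The constant in $n_0=O(\log N)$ is large, and we report no experiments. The construction handles substitutions but not insertions or deletions. Theorem 4.2 applies when $n$ is a power of $N$, but we do not determine the optimal exponent in that regime. The lower bound concerns guarantees that follow from an ideal hash alone. It does not restrict schemes based on structured hardness [9], or detectors that consult a database of past responses [15].

Within this model, key collisions can be escaped at a cost well below one lookup per generation. The exponent of that cost is $1-s^*$. Neither memory in the generator nor adaptivity in the detector changes it.

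## A Algorithms of Address-Watermark

Codebooks, records and labelings occupy disjoint parts of the table. All draws below use private coins.

**Algorithm 1 (Generator, one response).**

1. Draw the first $bn_1$ key symbols independently from $P$.
2. For each block, with symbols $u$ and codewords $c_1,\dots,c_J$, put $L_i=\prod_tP(u_t\mid c_{i,t})/P(u_t)$. Select index $i$ with probability $L_i/\max\{J,\sum_{i'}L_{i'}\}$. With the remaining probability, the block *fails*. The selected indices form the address.
3. If a block failed, or if a history list is kept and contains the address, draw all tag symbols independently from $P$.
4. Otherwise, read the record of the address and draw a uniform seed $\Gamma$. Draw $U_{\pi_i}\sim P(\cdot\mid z_i+\Gamma\xi_i)$ for $i\le\ell$, and draw the other tag symbols from $P$. Add the address to the history list, if one is kept.
5. Generate tokens $1,\dots,n_0$ by the sampling rule, and any further tokens from the LM.

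**Algorithm 2 (Detector).**

1. For $t\le n_0$, let $y_t$ be the label under $\phi_t$ of the received token.
2. For each block, list the indices $i$ with $\sum_tg(c_{i,t},y_t)\ge(1-\eta)n_1I_2$. Reject if some list has more than $J^{1-s^*+4\eta}$ elements.
3. Accept if some address in the product of the lists and some seed $\Gamma$ satisfy $\sum_{i\le\ell}g(z_i+\Gamma\xi_i,y_{\pi_i})\ge4\log N$. Otherwise reject.

## B Missing Proofs

### B.1 Proof of Lemma 4.3

We may assume $q\ge1$. Put $\lambda=BT$ and $h=D(\nu\|\mu)$.

**Part 1: an elementary bound.** Suppose an adaptive procedure reads a set $S$ of independent uniform signs $K'_i$. For fixed numbers $v_i$, put
$$L(S)=\sum_{i\in S}v_iK'_i,\qquad a(S)=\sum_{i\in S}v_i^2.$$
Applying $\cosh x\le e^{x^2/2}$ at each new lookup gives $\mathbb E\exp(\pm\lambda L-\lambda^2a/2)\le1$. Let $f\in[0,1]$ be any random variable, and let $\beta\ge0$. Apply $fu\le e^u$ with $u=\pm\lambda L-\lambda^2a/2-\beta$ to obtain
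$$\mathbb E\big[f\cdot(\pm L-\lambda a/2)\big]\le\frac{\beta\,\mathbb Ef+e^{-\beta}}{\lambda}.\tag{4}$$

**Part 2: revealing the table.** Draw $K\sim\nu$ and reveal each entry at an independent exponential time of rate one. Let $R_t$ be the partial assignment revealed by time $t$. Put $v_i(t)=\mathbb E_\nu[K_i\mid R_t]$ if $i$ is hidden, and $v_i(t)=0$ otherwise. Then $R_t$ is a finite Markov chain. A hidden entry $i$ is revealed with value $\pm1$ at rate $(1\pm v_i)/2$.

Identify $R_t$ with its subcube. The process $\log(\nu(R_t)/\mu(R_t))$ starts at $0$ and has final expectation $h$. Its drift is the sum, over hidden $i$, of the relative entropy between a sign of mean $v_i$ and a uniform sign. By Pinsker's inequality,
$$\mathbb E\int_0^\infty\sum_iv_i(t)^2\,dt\le2h.\tag{5}$$

Given the process up to time $t$, let $\langle\cdot\rangle_t$ denote the average over a fresh *uniform* completion $K'$ of $R_t$ and over the coins of a procedure run on $K'$. Let $f$ be a function of that procedure's coins and transcript, and let $S$ be the set it reads.

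Revealing $K_i=\pm1$ changes $\langle f\rangle_t$ by $\pm\langle fK'_i\rangle_t$. For hidden $i$ we also have $\langle fK'_i\mathbf 1_{i\notin S}\rangle_t=0$, because flipping an unread entry preserves the transcript. Hence the drift of $\langle f\rangle_t$ is $\langle fL_t(S)\rangle_t$. Here $L_t$ and $a_t$ are defined as in Part 1 with $v_i=v_i(t)$. Inequality (4) applies to $\langle\cdot\rangle_t$, since $v_i(t)=0$ on revealed entries.

Define the discount of a read set by
$$\omega_t(S)=\exp\Big(-\lambda\int_0^ta_u(S)\,du\Big)\in(0,1].$$
For fixed $S$, it is continuous in $t$ and has derivative $-\lambda a_t(S)\omega_t(S)$ between jumps. All averages are finite sums over transcripts, so we may apply the product rule term by term.

**Part 3: discounted runs rarely meet.** Run the tree $k$ times on the same $K'$ with independent coins. Let $S_1,\dots,S_k$ be the read sets, and let $S$ be their union. Put
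$$f_t=\frac{|S_1\cap\dots\cap S_k|}{q}\prod_{l=1}^k\omega_t(S_l)\in[0,1],\qquad G(t)=\mathbb E\langle f_t\rangle_t.$$
By hypothesis, $G(0)\le\Lambda/q$. The $k$ runs together form one adaptive procedure, and $\sum_la_t(S_l)\ge a_t(S)$. Thus (4) with $\beta=B$ gives
$$G'(t)=\mathbb E\Big\langle f_t\Big(L_t(S)-\lambda\sum_la_t(S_l)\Big)\Big\rangle_t\le\frac{BG(t)+e^{-B}}{\lambda}\le\frac{G(t)+e^{-B}}{T}.$$
By Grönwall's inequality, $G(t)\le e(\Lambda/q+e^{-B})$ for $t\le T$.

For a single run with read set $S$, put $d_i(t)=\langle\omega_t(S)\mathbf 1_{i\in S}\rangle_t$. The $k$ runs are independent given $K'$, so Jensen's inequality over $K'$ yields
$$\mathbb E\sum_id_i(t)^k\le qG(t)\le e(\Lambda+qe^{-B})\qquad(t\le T).\tag{6}$$

**Part 4: rejecting runs survive.** For a single run, put $F(t)=\mathbb E\langle\omega_t(S)\mathbf 1_{\rm reject}\rangle_t$. Write $L-\lambda a=(L+\lambda a/2)-3\lambda a/2$, and use (4) with the minus sign and $\beta=0$. This gives
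$$F'(t)=\mathbb E\big\langle\omega_t\mathbf 1_{\rm reject}\,(L_t-\lambda a_t)\big\rangle_t\ge-\frac1\lambda-\frac{3\lambda}2\,\mathbb E\sum_iv_i(t)^2d_i(t).\tag{7}$$
Since $|v_i|\le1$, we have $v_i^2\le(v_i^2)^{1-1/k}$. Hölder's inequality, (5) and (6) then give
$$\mathbb E\int_0^T\sum_iv_i^2d_i\,dt\le(2h)^{1-1/k}\big(eT(\Lambda+qe^{-B})\big)^{1/k}.$$

At time zero, $F(0)=\Pr_\mu[\text{reject}]$. At time $T$, run the tree on $K$ and on $K'$ with the same coins. The runs agree unless the run on $K$ reads a hidden entry. The clocks are independent of that run, so this has probability at most $qe^{-T}$. Hence $F(T)\le\Pr_\nu[\text{reject}]+qe^{-T}$. Integrating (7) over $[0,T]$ proves the lemma. ∎

### B.2 Proof of Theorem 4.2

**Part 1: reductions.** Use the fixed prompt $N$ times. By maximal coupling, we can replace the responses by exactly independent copies $X_1,\dots,X_N$ of $X$. This keeps $K$ uniform and lowers the TPR by at most the bias.

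The detector now accepts an attacked response with probability at least $\gamma$ more than it accepts a copy of $Y$ independent of $K$. Fix its coins so that this gap is preserved. Only finitely many table entries can then be read, and $q\ge1$.

If $q>\gamma^2N/128$, the conclusion holds for small $c$. Otherwise put
$$m=\lfloor\gamma^2N/(64q)\rfloor\ge\gamma^2N/(128q).$$

**Part 2: recording popular entries.** Run the detector on $m$ fresh independent copies of $Y$. Let $Z$ consist of these inputs and all lookup answers. Given $Z=z$, the unread entries are uniform. Call their law $\mu_z$.

There are at most $mq$ answer bits, and the responses are independent. Therefore
$$\sum_{l=1}^NI(X_l;Z)\le I(X_1,\dots,X_N;Z)\le mq\log2.$$
From now on, $X$ is a uniformly chosen response. Then $I(X;Z)\le mq\log 2/N$. By Pinsker's inequality, the law of $(X,Z)$ is within total variation $\gamma/8$ of the product of its marginals.

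Let $\nu_{x,z}$ be the law of the unread entries given $X=x$ and $Z=z$. Then
$$\mathbb E\,D(\nu_{X,Z}\|\mu_Z)=I(X;K\mid Z)\le h.\tag{8}$$

**Part 3: the remaining entries.** Let $\mathcal T_{x,z}$ be the randomized tree that attacks $x$ and runs the detector, with the entries recorded in $z$ hard-wired. Let $\delta_i(x,K)$ be the probability that the detector with table $K$ reads $i$ on an attacked copy of $x$. Put
$$\Lambda(x,z)=\mathbb E_{\mu_z}\sum_{i\text{ unread in }z}\delta_i(x,K)^k.$$

Let $\bar\delta_i(K)=\mathbb E_x\delta_i(x,K)$, where $x$ follows the marginal law of $X$. Then $\sum_i\bar\delta_i\le q$. Put $\theta=k/r-1\in[0,k-1]$. For fixed $K$, apply (1) to the indicator that the detector reads $i$. This gives $\mathbb E_x\delta_i(x,K)^k\le\bar\delta_i^{\,1+\theta}$.

Given $K$, entry $i$ is unread in $Z$ with probability $(1-\bar\delta_i)^m$. Under the *product* law of $(X,Z)$, we therefore have
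$$\mathbb E\,\Lambda(X,Z)\le\mathbb E\sum_i\bar\delta_i\cdot\bar\delta_i^{\,\theta}e^{-m\bar\delta_i}\le q(k/m)^\theta=:\Lambda_0.$$
Call $(x,z)$ *good* if $\Lambda(x,z)\le8\Lambda_0/\gamma$. By Markov's inequality and Part 2, $(X,Z)$ is good with probability at least $1-\gamma/4$ under its true law.

**Part 4: conclusion.** Let $\Delta(x,z)$ be the acceptance probability of $\mathcal T_{x,z}$ under $\nu_{x,z}$ minus that under $\mu_z$. The first probability, averaged under the true law, is the TPR. The second, averaged under the product law, is the acceptance probability of an independent $Y$. Hence $\mathbb E\Delta\ge7\gamma/8$ under the true law, and good pairs contribute at least $5\gamma/8$.

Apply Lemma 4.3 to each good pair with $T=2\log N$ and $B=k\log N$. For large $N$ we have $qe^{-T}+1/B\le\gamma/8$. We also have $qe^{-B}\le\Lambda_0$, since $m\le N$. By (8) and concavity,
$$\frac\gamma2\le6k\log^2N\cdot h^{1-1/k}\Big(\frac{18e\,\Lambda_0\log N}{\gamma}\Big)^{1/k}.$$
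Thus $\Lambda_0\ge c_1(h\log^3N)^{-k}$. The lower bound on $m$ gives $\Lambda_0\le c_2\,q^{k/r}N^{1-k/r}$. Both constants depend only on $k$ and $\gamma$. Combining the two bounds and raising to the power $r/k$ proves the theorem. ∎

### B.3 Proof of Theorem 5.1

Fix the codebooks and labelings. In one block, the probability of drawing $u$ and selecting $i$ is at most
$$\frac{L_i}{J}\prod_tP(u_t)=\frac1J\prod_tP(u_t\mid c_{i,t}).\tag{9}$$
So each address has probability at most $1/M$, independently across generations.

Key symbols are sampled without looking at prompts or tokens. If all of them are independent with law $P$, the sampling rule reproduces the LM exactly, even under adaptive prompts. It therefore suffices to compare the key symbols with that product law. Address symbols have this law by construction. Condition on them and on all outcomes of step 2. The records remain independent and uniform.

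**Part 1.** With a history list, each record is used at most once. Its letters $z_i+\Gamma\xi_i$ are independent and uniform given the positions and the seed. All tag symbols are therefore independent with law $P$, for any number of generations.

**Part 2.** For a record $R$, let $Q_R$ be the law of the tag symbols averaged over the seed. Let $f_R$ be its density with respect to $P^{\otimes\ell w}$. It has three properties.

- It depends only on the positions $\pi_1,\dots,\pi_\ell$.
- It is at most $2^{j\ell}$, because $P(u\mid c)\le2^jP(u)$.
- Any $d$ coordinates are independent with law $P$ under $Q_R$, because any $d$ of the letters $\Gamma\xi_i$ are independent and uniform.

Suppose that two records $R,R'$ share at most $d$ positions. Under the product law, condition on the shared coordinates. Then $f_R$ and $f_{R'}$ are independent, and each has conditional mean $1$. Hence $\mathbb E_P[f_Rf_{R'}]=1$. For arbitrary records, $\mathbb E_P[f_Rf_{R'}]\le2^{j\ell}$.

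Two independent records share more than $d$ positions with probability at most $2^\ell w^{-d}$. For $t\le2/\eta$ uses of one record, (3) now gives
$$\chi^2\big(\mathbb E_RQ_R^{\otimes t}\,\big\|\,P^{\otimes\ell wt}\big)=\mathbb E_{R,R'}\big(\mathbb E_P[f_Rf_{R'}]\big)^t-1\le2^\ell w^{-d}2^{j\ell t}\le N^{-4}.$$
The total variation distance for this address is thus at most $N^{-2}$. At most $N$ addresses are used and their records are independent, so together they contribute at most $1/N$.

Finally, some address is used more than $2/\eta$ times with probability at most $M(N/M)^{1+2/\eta}\le1/N$, since $M\ge N^{1+\eta}$. The total is at most $2/N$, for every choice of codebooks and labelings.

**Part 3.** Fix a text, an address and a seed. Given the labelings and positions, the letters $z_i+\Gamma\xi_i$ are independent and uniform. By (2) and Markov's inequality, the score reaches $4\log N$ with probability at most $N^{-4}$. There are at most $MN^\eta\le N^3$ pairs of an address and a seed.

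**Part 4.** Reading the labels and scanning the codebooks costs $O(N^\eta\log N)$. The product of the lists has at most $M^{1-s^*+4\eta}=O(N^{1-s^*+5\eta})$ addresses. Each is tested against at most $N^\eta$ seeds, at polylogarithmic cost per test. ∎

### B.4 Proof of Theorem 5.2

Call a probability *small* if it is $O(N^{-c'})$ for some constant $c'>0$.

**Part 1: blocks rarely fail.** A block fails with probability $\mathbb E(1-J^{-1}\sum_iL_i)_+$. Put $L_i'=L_i\mathbf 1\{L_i\le J^{1-\eta/2}\}$. Given $u$, these variables are independent and identically distributed, with mean $f(u)\le1$ and variance at most $J^{1-\eta/2}$. The failure probability is therefore at most
$$\mathbb E[1-f(u)]+J^{-\eta/4}.$$
The first term equals the probability that $\log L_1>(1-\eta/2)\log J$ when $(c_1,u)$ consists of $n_1$ independent copies of $(C,U)$. In that case $\log L_1$ is a sum of bounded independent terms, with total mean $n_1I_1\le(1-\eta)\log J$. Hoeffding's inequality shows that the term is small.

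**Part 2: an ideal experiment.** Fix one of the first $N$ generations. Its address repeats an earlier one with probability at most $N/M$. Up to this small error, we may give it a fresh record.

By B.3, the earlier responses, and hence the current prompt, are independent of the codebooks and labelings up to an error of $2/N$. We may therefore treat them as independent.

By (9), the law of the generation on the event that no block fails is dominated by the following ideal law. Choose each index uniformly, then draw the block's symbols from $P(\cdot\mid c_{i,t})$. It suffices to bound the probability of a miss under this law.

In the ideal experiment, draw each tag symbol outside the secret positions through an independent uniform dummy letter. Every position then has a pair $(C_t,U_t)$, and these pairs are independent copies of $(C,U)$. Together with the prompt, labelings, tokens and attack, they are independent of the unselected codewords and of the positions $\pi_i$.

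**Part 3: the mean score.** Put $g_t=g(C_t,y_t)$. Let $\bar g_t$ be its conditional mean given the prompt and everything at earlier positions. In the matched case, $\bar g_t=I_2$.

In the model-agnostic case, $\phi_t$ is uniform and independent of this past. The sampling rule commutes with permutations of $\Sigma$. So the conditional channel from $U_t$ to the token's label is symmetric, with error probability
$$\mathbb E\,\mathrm{TV}(p_t\circ\phi_t^{-1},P)\le\tfrac12\sqrt{\sigma-1}\,\|p_t\|_2.$$
Here we used that the mass of each label has mean $1/\sigma$ and variance $\|p_t\|_2^2(\sigma-1)/\sigma^2$. Dividing the error by $1-1/\sigma$ shows that this channel has retention parameter at least $1-\sqrt{\sigma/2}\,\|p_t\|_2$.

A replaced token has a uniform label independent of $U_t$. Thus the channel from $U_t$ to $y_t$ is $W_{\rho_t}$, with
$$\rho_t\ge(1-\epsilon)\big(1-\sqrt{\sigma/2}\,\|p_t\|_2\big).$$
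It follows that $\bar g_t=\psi(\rho_t)$ for an affine function $\psi$. By (2) and Jensen's inequality, $\psi(0)\le0<I_2=\psi(\rho)$, so $\psi$ is increasing. On a $\tau$-regular response, the average of $\bar g_t$ is therefore at least $I_2$ on each block and on the tag region.

**Part 4: acceptance.** The differences $g_t-\bar g_t$ are bounded martingale differences. Apply Azuma's inequality on each block and on the tag region. Except with small probability, the bounds on the averages from Part 3 imply two facts:

- every selected codeword passes the threshold in step 2 of Algorithm 2;
- $w^{-1}\sum_{t\in\text{tag}}g_t\ge\frac34\ell I_2$.

Given all the $g_t$, the positions $\pi_i$ are independent and uniform in their slots. By Hoeffding's inequality, the true tag score $\sum_ig_{\pi_i}$ is then at least $\ell I_2/2\ge4\log N$, except with small probability.

It remains to check the list sizes. We have
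$$(1-\eta)n_1I_2\ge(1-\eta)^2(s^*-\eta)\log J-I_2\ge(s^*-3\eta)\log J-I_2.$$
Unselected codewords are independent of the labels. By (2), the expected number of them on a list is $O(J^{1-s^*+3\eta})$. By Markov's inequality, a list exceeds its cap with probability $O(J^{-\eta})$.

Outside these finitely many small events, the detector tests the true address and seed, and accepts. ∎

### B.5 Proofs of Theorem 4.1 and Corollary 5.3

**Theorem 4.1.** By Fact 3.3, Theorem 4.2 applies with $r=r(k)$, $\gamma=0.7$ and $h=\max\{1,n\log|V|\}=N^{o(1)}$. For every fixed $k$, it gives $q^*\ge N^{1-r(k)/k-o(1)}$. Letting $k\to\infty$ proves the lower bound, which also applies to both restricted classes.

For every fixed $\eta$, eventually $n\ge n_0$. Theorems 5.1 and 5.2 with the matched labeling then give a watermark in each class with $O(N^{1-s^*+7\eta})$ lookups. Letting $\eta\to0$ proves the upper bound. ∎

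**Corollary 5.3.** For part 1, take $\sigma=2$. Then $s^*=\rho^2=(1-\epsilon)^2(1-\tau)^2$ by Fact 3.3, and Theorems 5.1 and 5.2 apply with small $\eta$.

For part 2, let $E$ indicate that $W_\rho$ kept its input. Then $I(U;Y)\ge I(U;Y\mid E)-\log2=\rho\log\sigma-\log2$. Taking $C=U$ in Definition 3.2 gives $s^*\ge\rho-\log2/\log\sigma$. Choose $\sigma$ large, and then $\tau$ and $\eta$ small.

For part 3, let $E$ indicate that the attack kept the token. Then $I(C;Y)\le I(C;Y,E)=(1-\epsilon)I(C;X)$, so $s^*\le1-\epsilon$. The lower bound above applies. ∎
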